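# A One-Potential Regret Proof for Distributed and Quantized Online Multi-kernel Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed and quantized online multi-kernel learning trains one model per kernel by gradient descent and mixes the models by exponential weighting, with nodes exchanging only compressed messages. Shen, Karimi-Bidhendi, and Jafarkhani bounded its regret by analyzing the two mechanisms separately and adding the results. This paper proves their theorem with one Taylor expansion of one potential. Viewed as a function of the step size, the potential has a slope that controls the regret of the current slot, and a curvature equal to a variance plus a squared norm. No auxiliary regret bound is proved or cited, and the required quantizer estimate is derived in a few lines. The resulting bound holds for every positive step size and matches the original term by term, except that its last term is halved.**

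***Index Terms*—Multi-kernel learning, distributed learning, quantization, regret analysis, potential functions**

## I. Introduction

Networks that learn from streaming data must often choose a kernel while they learn, and do so over links of limited capacity. The distributed and quantized online multi-kernel learning (OMKL) algorithm of Shen, Karimi-Bidhendi, and Jafarkhani [1] meets both requirements. It combines random features (RFs) [2], the centralized scheme of [3], and the randomized quantizer of [4]. Its main guarantee, Theorem 1 of [1], is a bound on the expected regret against the best RF model in hindsight.

Existing analyses of such schemes have two layers. In [1], one lemma compares the mixture with a single kernel learner, a second compares that learner with a fixed model, a third carries the second over to the network, and a fourth is quoted from [4]. The gossip-based extension in [5] keeps the same layers. Each layer can be shortened with standard tools. Exponential weighting can be handled through Hoeffding's lemma [6], [7, Thm. 2.2], and online gradient descent [8] through a distance potential [9]. This still leaves two regret bounds to prove and then combine. General frameworks cover both kinds of update, but need additional machinery. Mirror descent [9, 10, 11] uses Bregman divergences or convex conjugates, together with the strong convexity of entropy, while [12] uses exponential weights over continuous priors.

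In this paper, we prove the theorem without forming either of the two regret bounds. We add the negative log-weight of the comparator's kernel to half the squared distance from the comparator's parameter, and differentiate the sum twice in the step size. The tools are classical. The two summands are the usual mirror descent potentials [9, 10], and second-order expansion of a potential is the method of [13]. Interpolating an update continuously appears in [14, 11], and recognizing a second derivative as a variance is the standard proof of Hoeffding's lemma. Our contribution is to arrange these tools so that one calculation covers the weights, the parameters, the network, and the quantization noise. We also give a short proof of the quantizer estimate of [4, Lemma 3.1], so the argument relies on no cited result.

Section II fixes notation, and Section III recalls the algorithm. Section IV states the results and compares the proofs, and Section V concludes. The two appendices contain the entire proof.

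## II. Preliminaries

Consider $J$ nodes and a dictionary of $P$ kernels. In slot $t\in\{1,\dots,T\}$, node $j$ observes $(\mathbf{x}_t^j,y_t^j)$. Kernel $q$ is represented by the RF map

$$
\mathbf{z}_q(\mathbf{x})=\frac{1}{\sqrt D}\big[\sin(\mathbf{v}_{q,1}^\top\mathbf{x}),\dots,\sin(\mathbf{v}_{q,D}^\top\mathbf{x}),\cos(\mathbf{v}_{q,1}^\top\mathbf{x}),\dots,\cos(\mathbf{v}_{q,D}^\top\mathbf{x})\big]^\top, \tag{1}
$$

which defines the class $\mathcal{F}_q:=\{\boldsymbol{\theta}^\top\mathbf{z}_q:\boldsymbol{\theta}\in\mathbb{R}^{2D}\}$. Models are identified with their parameter vectors, so mixtures belong to $\mathcal{F}_1\oplus\cdots\oplus\mathcal{F}_P$. The loss of a model $f$ at node $j$ and slot $t$ is

$$
\mathcal{L}_t^j(f):=\mathcal{C}\big(f(\mathbf{x}_t^j),y_t^j\big)+\lambda\,\Omega\big(\|f\|^2\big), \tag{2}
$$

where $\mathcal{C}$ is a cost, $\lambda>0$, and $\Omega$ is increasing. Norms without a subscript are Euclidean.

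As in [1], the data and the frequencies $\mathbf{v}_{q,i}$ are held fixed, and expectations are over the quantization. We write $\mathbb{E}_t$ for expectation given everything before slot $t$. *Dropping the superscript $j$ denotes the average over nodes*; for example, $\mathcal{L}_t:=\frac1J\sum_{j=1}^J\mathcal{L}_t^j$.

## III. Distributed and quantized OMKL

### A. Quantizer

Let $M\ge1$ be an integer and set $Q_M(\mathbf{0}):=\mathbf{0}$. For $\mathbf{g}\neq\mathbf{0}$, let $h:=\|\mathbf{g}\|/M$ and write $|g_i|=(m_i+r_i)h$, with an integer $0\le m_i<M$ and $r_i\in[0,1]$. The quantizer of [4], used in [1, Eqs. (14)–(15)], is

$$
[Q_M(\mathbf{g})]_i=\begin{cases}\operatorname{sign}(g_i)\,(m_i+1)h&\text{with probability } r_i,\\ \operatorname{sign}(g_i)\,m_ih&\text{with probability } 1-r_i.\end{cases} \tag{3}
$$

Each slot uses fresh randomness. We need no independence across nodes, kernels, or coordinates.

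### B. Updates

All nodes apply the same updates, so they hold the same parameters $\boldsymbol{\theta}_{q,t}$ and weights $w_{q,t}$, starting from $\boldsymbol{\theta}_{q,1}=\mathbf{0}$ and $w_{q,1}=1/P$. In slot $t$ they predict with

$$
\hat f_t:=\sum_{q=1}^P\bar w_{q,t}\hat f_{q,t},\qquad \hat f_{q,t}:=\boldsymbol{\theta}_{q,t}^\top\mathbf{z}_q,\qquad \bar w_{q,t}:=\frac{w_{q,t}}{\sum_{k=1}^P w_{k,t}}. \tag{4}
$$

Let $\ell_{q,t}^j$ and $\mathbf{g}_{q,t}^j$ be the value and the (sub)gradient of $\boldsymbol{\theta}\mapsto\mathcal{L}_t^j(\boldsymbol{\theta}^\top\mathbf{z}_q)$ at $\boldsymbol{\theta}_{q,t}$. For each kernel $q$, node $j$ broadcasts $\tilde{\mathbf{g}}_{q,t}^j:=Q_M(\mathbf{g}_{q,t}^j)$ and a scalar loss message $\tilde\ell_{q,t}^j$. In terms of node averages, the updates [1, Eqs. (16)–(17)] are

$$
\boldsymbol{\theta}_{q,t+1}=\boldsymbol{\theta}_{q,t}-\eta\,\tilde{\mathbf{g}}_{q,t},\qquad w_{q,t+1}=w_{q,t}\exp(-\eta\,\tilde\ell_{q,t}). \tag{5}
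$$

Rule (3) leaves a scalar unchanged, since then $m_1=M-1$ and $r_1=1$. It therefore gives $\tilde\ell_{q,t}^j=\ell_{q,t}^j$, which is the case analyzed in [1]. We allow, more generally, any loss message with

$$
\tilde\ell_{q,t}^j\in[-1,1],\qquad \mathbb{E}_t[\tilde\ell_{q,t}^j]=\ell_{q,t}^j. \tag{6}
$$

Under (as2) below, this includes exact losses as well as unbiased rounding to $\pm1$.

## IV. Regret analysis

We use the two assumptions of [1], in the form in which they are applied there.

**(as1)** *Every loss $\mathcal{L}_t^j$ is convex.*

**(as2)** *Along the iterates, $|\ell_{q,t}^j|\le1$ and $\|\mathbf{g}_{q,t}^j\|\le L$ for all $q$, $t$, and $j$.*

In [1], (as1) is worded as convexity in $\boldsymbol{\theta}$, and is applied both within one kernel [1, Eq. (45)] and to mixtures [1, Eq. (40)]. We use exactly these two inequalities. The two wordings are equivalent whenever $\mathcal{C}$ is convex in the prediction, as the squared, logistic, and hinge costs are. Indeed, taking $\boldsymbol{\theta}$ orthogonal to $\mathbf{z}_q(\mathbf{x}_t^j)$ shows that $r\mapsto\Omega(r^2)$ is convex, and hence so is $f\mapsto\Omega(\|f\|^2)$. The bounds in (as2) are postulated in [1] on a bounded set and are then applied at every iterate. We require them only at the iterates.

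For a kernel $p$ and a vector $\mathbf{u}\in\mathbb{R}^{2D}$, define

$$
\mathrm{Reg}(T;p,\mathbf{u}):=\mathbb{E}\Bigg[\sum_{t=1}^T\sum_{j=1}^J\mathcal{L}_t^j(\hat f_t)\Bigg]-\sum_{t=1}^T\sum_{j=1}^J\mathcal{L}_t^j(\mathbf{u}^\top\mathbf{z}_p). \tag{7}
$$

The regret $\mathrm{Reg}^{\mathrm{ds}}(T)$ of [1] is the case in which $p$ is the best kernel and $\mathbf{u}=\boldsymbol{\theta}_p^*$ is its best parameter in hindsight. Let

$$
\sigma_L^2:=\min\bigg(\frac{2D}{M^2},\frac{\sqrt{2D}}{M}\bigg)L^2 .
$$

The quantizer enters only through the following estimate, which is due to [4].

**Lemma 1:** *If $\mathbf{g}\in\mathbb{R}^{2D}$ and $\|\mathbf{g}\|\le L$, then $\mathbb{E}[Q_M(\mathbf{g})]=\mathbf{g}$ and $\mathbb{E}\|Q_M(\mathbf{g})\|^2\le\|\mathbf{g}\|^2+\sigma_L^2$.*

*Proof:* See Appendix A. ■

**Theorem 1:** *Under (as1) and (as2), for every $\eta>0$, every kernel $p$, and every $\mathbf{u}\in\mathbb{R}^{2D}$, the distributed and quantized OMKL algorithm satisfies*

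$$
\mathrm{Reg}(T;p,\mathbf{u})\le\frac{J\ln P}{\eta}+\frac{J\|\mathbf{u}\|^2}{2\eta}+\frac{\eta JL^2T}{2}+\frac{\eta J\sigma_L^2T}{2}+\frac{\eta JT}{2}. \tag{8}
$$

*Proof:* See Appendix B. ■

Choosing the best kernel and $\mathbf{u}=\boldsymbol{\theta}_p^*$ gives [1, Thm. 1], whose bound is (8) with $\eta JT$ as the last term. In particular, $\eta=1/\sqrt T$ yields regret $\mathcal{O}(J\sqrt T)$ against comparators of bounded norm. With exact gradients, the same proof applies with $\sigma_L=0$ and gives the unquantized bound [1, Lemma 1].

**Remark 1:** Table I lists what each route must establish besides the quantizer estimate. The second row is the shortest route we know how to assemble from earlier work. It also halves the last term, so the improved constant is only a by-product here. Relative to that route, Appendix B removes one potential, one telescoping sum, and the decomposition of the regret. The single Taylor expansion, which that route spends on Hoeffding's lemma alone, now gives the whole per-slot inequality. For the quantizer, Appendix A replaces the coordinatewise variance computation of [4] with one use of Hölder's inequality.

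Table I: Ingredients of the available proofs.

| Route | Intermediate regret bounds | Per-slot estimates |
|---|---|---|
| Original [1] | Three (Lemmas 3–5 of [1]) | Two exponential inequalities and a six-term expansion of the noisy step |
| Layered, from [7, 9] | Two | Hoeffding's lemma and an expansion of the noisy step |
| Mirror descent [10, 11] | The general mirror descent bound | A Bregman or duality inequality, and strong convexity of entropy |
| This paper | None | One Taylor expansion in one variable |

**Remark 2:** If the nodes quantize independently, their errors are uncorrelated, as in data-parallel gradient descent [4]. By (9) below, $\mathbb{E}_t\|\tilde{\mathbf{g}}_{p,t}\|^2\le L^2+\sigma_L^2/J$ in that case. Using this in Appendix B reduces the quantization term of (8) to $\eta\sigma_L^2T/2$, which does not grow with $J$.

## V. Conclusion

We gave a self-contained proof of the regret bound for distributed and quantized OMKL. The weight and parameter updates are treated as one step along a curve, and the bound follows from the slope and curvature of one potential on that curve. The argument uses the fact that all nodes hold the same model. A natural next question is whether one additional consensus term in the potential suffices for the general graphs studied in [5].

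## Appendix A: Proof of Lemma 1

The case $\mathbf{g}=\mathbf{0}$ is trivial. Otherwise, let $\tilde{\mathbf{g}}:=Q_M(\mathbf{g})$ and $\mathbf{e}:=\tilde{\mathbf{g}}-\mathbf{g}$. From (3), we have $\mathbb{E}[\tilde g_i]=g_i$, $\mathbb{E}|\tilde g_i|=|g_i|$, and $|e_i|\le h\le L/M$. Since $\mathbb{E}[\mathbf{e}]=\mathbf{0}$,

$$
\mathbb{E}\|\tilde{\mathbf{g}}\|^2-\|\mathbf{g}\|^2=\mathbb{E}\|\mathbf{e}\|^2=\mathbb{E}[\mathbf{e}^\top\tilde{\mathbf{g}}]. \tag{9}
$$

The middle expression is at most $2Dh^2\le 2DL^2/M^2$. The last is at most $h\,\mathbb{E}\|\tilde{\mathbf{g}}\|_1=h\|\mathbf{g}\|_1\le\sqrt{2D}\,L^2/M$. ■

## Appendix B: Proof of Theorem 1

Define the potential

$$
V_t:=-\ln\bar w_{p,t}+\tfrac12\|\boldsymbol{\theta}_{p,t}-\mathbf{u}\|^2\ \ge 0 .
$$

Fix a slot $t$ and its messages, and run (5) with a variable step size $s$ in place of $\eta$. The normalized weights and the potential become

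$$
\pi_q(s):=\frac{w_{q,t}\,e^{-s\tilde\ell_{q,t}}}{\sum_k w_{k,t}\,e^{-s\tilde\ell_{k,t}}},\qquad
\varphi(s):=-\ln\pi_p(s)+\tfrac12\|\boldsymbol{\theta}_{p,t}-s\tilde{\mathbf{g}}_{p,t}-\mathbf{u}\|^2,
$$

so that $\varphi(0)=V_t$ and $\varphi(\eta)=V_{t+1}$. With $\mu(s):=\sum_q\pi_q(s)\tilde\ell_{q,t}$, the quotient rule gives $\pi_q'=\pi_q\,(\mu-\tilde\ell_{q,t})$. Hence

$$
\begin{aligned}
\varphi'(s)&=\tilde\ell_{p,t}-\mu(s)+\tilde{\mathbf{g}}_{p,t}^\top(\mathbf{u}-\boldsymbol{\theta}_{p,t})+s\|\tilde{\mathbf{g}}_{p,t}\|^2,\\
\varphi''(s)&=\sum_q\pi_q(s)\tilde\ell_{q,t}^{\,2}-\mu(s)^2+\|\tilde{\mathbf{g}}_{p,t}\|^2\ \le\ 1+\|\tilde{\mathbf{g}}_{p,t}\|^2,
\end{aligned}
$$

where we used $|\tilde\ell_{q,t}|\le1$. By Taylor's theorem,

$$
V_{t+1}\le V_t+\eta\,\varphi'(0)+\frac{\eta^2}{2}\big(1+\|\tilde{\mathbf{g}}_{p,t}\|^2\big). \tag{10}
$$

The slope $\varphi'(0)$ is linear in the messages, with coefficients determined before slot $t$. The messages are unbiased by (6) and Lemma 1, so

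$$
-\mathbb{E}_t[\varphi'(0)]=\sum_q\bar w_{q,t}\ell_{q,t}-\Big[\ell_{p,t}+\mathbf{g}_{p,t}^\top(\mathbf{u}-\boldsymbol{\theta}_{p,t})\Big]\ \ge\ \mathcal{L}_t(\hat f_t)-\mathcal{L}_t(\mathbf{u}^\top\mathbf{z}_p). \tag{11}
$$

The last step uses (as1), through Jensen's inequality for the sum and the tangent inequality for the bracket. In addition, convexity of $\|\cdot\|^2$, (as2), and Lemma 1 give $\mathbb{E}_t\|\tilde{\mathbf{g}}_{p,t}\|^2\le\frac1J\sum_j\mathbb{E}_t\|\tilde{\mathbf{g}}_{p,t}^j\|^2\le L^2+\sigma_L^2$.

All variables above are bounded. Taking expectations in (10), inserting (11), and summing over $t=1,\dots,T$ yields

$$
0\le\mathbb{E}[V_{T+1}]\le V_1-\frac{\eta}{J}\,\mathrm{Reg}(T;p,\mathbf{u})+\frac{\eta^2T}{2}\big(1+L^2+\sigma_L^2\big).
$$

Since $V_1=\ln P+\frac12\|\mathbf{u}\|^2$, rearranging gives (8). ■
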